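# Bounding Mutual Information with Markov Chains That Do Not Mix

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed importance sampling (AIS) can sandwich large values of mutual information (MI) when the joint density is known. Existing guarantees of tightness, however, assume that Markov chains mix or have a cost that grows with the number of posterior modes. We give bounds whose accuracy depends on how much information the chains *retain*. We consider models whose $n$ data coordinates are independent given the latent variable, and are finite-valued or Gaussian with bounded means. Our lower bound runs $K$ chains initialized from the latent that generated the data, and is valid for any invariant kernels. Its gap is at most $\sqrt{2V\bar\mu}$ plus a term proportional to $n/K$, where $V$ is the sum of the coordinatewise informations and $\bar\mu$ is the average information retained. If each intermediate posterior has at most $M$ modes that mix internally, then $\bar\mu\le\log(M+1)$, at a cost independent of $M$. The same construction gives an upper bound for discrete latents, and for Lipschitz decoders with Gaussian prior and noise. We prove that the square-root law, including its constant, is optimal in the worst case among black-box lower confidence bounds with a polynomial budget. Finally, we prove that stationary Glauber dynamics on any ferromagnetic Ising model with $d$ spins, bounded total coupling per spin and arbitrary fields retains at most $\varepsilon d$ nats after a number of sweeps independent of $d$. Given joint samples and the normalized prior, the MI between such a model and its coordinatewise noisy observation can therefore be sandwiched to within $\varepsilon d$ using $O(d)$ spin updates, on any graph.

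## 1 Introduction

From samples alone, a distribution-free, high-confidence lower bound on mutual information grows only logarithmically with the sample size (McAllester & Stratos, 2020). Brekelmans et al. (2022) showed that this barrier can be avoided in practice when the densities are known. They combined AIS (Neal, 2001) with bidirectional Monte Carlo (Grosse et al., 2015), and sandwiched MI values of several hundred nats in deep generative models. Saad et al. (2022) obtained related bounds from sequential Monte Carlo (SMC).

It is less clear when such bounds can be tight at polynomial cost. The bias reduction proved by Brekelmans et al. (2022) assumes perfect transitions, which return an independent sample at every step. Analyses of SMC allow multimodal targets, but their cost grows with the number of modes and the inverse of the smallest mode weight (Mathews & Schmidler, 2024; Lee & Santana-Gijzen, 2024). Recent guarantees for Langevin AIS concern a fixed potential with finitely many wells (Agarwal et al., 2026; Son, 2026). Initializing chains from data handles $M$ modes with roughly $M$ exact samples of the same target (Koehler et al., 2024), whereas simulation provides one posterior sample per data point. All of these results apply in regimes where the target can also be sampled.

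In this work, we show that MI can be bounded to small relative error under a much weaker condition. A chain started in equilibrium does not need to visit the other modes. It only needs to retain an amount of information that is small compared with the MI.

In Sec. 2, we construct a *masked* lower bound and a *pinned* upper bound. In Sec. 3, we bound their gaps by the retained information, which we call the *memory* of the kernels. With $M$ internally mixing modes and polynomially many chains, the relative gap of the lower bound vanishes whenever $\log(M+1)\log n=o(I(x;z))$. The modes may have any weights, and may appear and disappear along the path. We then prove a matching black-box limitation, and give a two-component mixture on which our sandwich is tight while AIS from the prior has a linear gap.

In Sec. 4, we prove that the memory is small for two model classes with no mixing assumption: ferromagnetic Ising models with bounded total coupling per spin, and binary convolutional decoders with bounded receptive fields and noisy pixels.

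### 1.1 Problem Setting

We consider a latent variable $z=(z_1,\dots,z_d)$ and data $x=(x_1,\dots,x_n)$. We assume that we can sample from $p(x,z)$, and evaluate both $p(z)$ and a likelihood of the form

$$p(x|z)=\prod_{i=1}^n p_i(x_i|z),\qquad \int\sup_z p_i(x_i|z)\,dx_i\le A .\tag{1}$$

We may take $A=q$ for pixels with $q$ values, and $A=1+1/(\sigma\sqrt{2\pi})$ for Gaussian pixels with variance $\sigma^2$ and means in $[0,1]$. Logarithms are natural.

We call the latent in a joint sample the *planted* sample. It is an exact posterior sample given $x$, and also given any subset $x_S$ of the coordinates. Our bounds use no other posterior sample, so they are *practical* in the sense of Brekelmans et al. (2022).

## 2 Masked and Pinned Bounds for Estimating Mutual Information

### 2.1 A General Approach for Contrastive Bounds with MCMC Negatives

Both bounds follow from one lower bound on a conditional information $I(z;v|c)$. Here $c$ is an observed context, and $v=(v_1,\dots,v_n)$ has conditional law $\prod_i p_i(v_i|z)$ given $(z,c)$, with factors satisfying Eq. (1).

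For a set $S$ of coordinates, let $\pi_S(z)=p(z|c,v_S)$. Let $\mathcal T_S$ be a Markov chain Monte Carlo (MCMC) kernel that leaves $\pi_S$ invariant and depends only on $(c,S,v_S)$. It may consist of many elementary steps. Its reversal $\tilde{\mathcal T}_S$ satisfies $\pi_S(z)\tilde{\mathcal T}_S(u|z)=\pi_S(u)\mathcal T_S(z|u)$. One evaluation of the bound proceeds as follows.

1. Draw $(c,z,v)$ from the model. Draw $t$ uniformly from $\{0,\dots,n-1\}$, a uniform set $S$ of size $t$, and a uniform index $i\notin S$.
2. Draw $u\sim\tilde{\mathcal T}_S(\cdot|z)$.
3. Set $z^{(1)}=z$, and draw $z^{(2)},\dots,z^{(K)}$ independently from $\mathcal T_S(\cdot|u)$.

We define

$$\xi=n\log\frac{p_i(v_i|z^{(1)})}{\frac1K\sum_{k=1}^Kp_i(v_i|z^{(k)})},\qquad L_K(z;v|c)=\mathbb E[\xi].\tag{2}$$

**Proposition 2.1 (Validity for Arbitrary Kernels).** *For any such kernels, $L_K(z;v|c)\le I(z;v|c)$. The mean $\bar\xi$ of $N$ independent evaluations has variance at most $n^2(2+\log K)^2/N$. With probability at least $1-\delta$,*

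$$\bar\xi-n(2+\log K)\sqrt{2\log(1/\delta)/N}\ \le\ I(z;v|c).$$

See App. A.1 for the proof.

### 2.2 Lower and Upper Bounds on MI

**Masked Lower Bound.** Taking $v=x$ with no context gives

$$I_{\rm MASK}(K):=L_K(z;x)\le I(x;z).$$

The kernels target the posteriors given randomly masked data.

**Pinned Upper Bound.** For $j=1,\dots,d$, let $v_j$ be a function of $z_j$ with at most $q$ values. By the chain rule,

$$I(x;z)=H(v)+I(x;z|v)-I(z;v|x).$$

Any $\bar H\ge H(v)+I(x;z|v)$ therefore gives

$$I_{\rm PIN}(K):=\bar H-L_K(z;v|x)\ge I(x;z).\tag{3}$$

Here Sec. 2.1 is applied with $c=x$, with $d$ in place of $n$, and with $A=q$. The kernels target the full posterior with the values $v_S$ held fixed. We use two choices.

- For finite-valued latents, take $v=z$ and $\bar H=-\mathbb E\log p(z)$, which has no slack.
- For $z\sim\mathcal N(0,I_d)$ and $x\sim\mathcal N(G(z),\sigma^2I_n)$ with $\Lambda$-Lipschitz $G$, let $v_j$ indicate which of $q$ equiprobable intervals contains $z_j$. Then $\bar H=d\log q+2\Lambda^2d/(\sigma^2q)$ is valid, and its slack is at most the second term (App. A.2).

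**Relationship with InfoNCE.** Eq. (2) is a Structured InfoNCE term (Poole et al., 2019) for a single coordinate. Sordoni et al. (2021) also use the chain rule to exceed the $\log K$ limit, which calls for negatives from a conditional distribution. We obtain exchangeable negatives from an imperfect chain using the parallel construction of Besag & Clifford (1989).

**Relationship with Chib's Method.** The AIS upper bound on MI has to find the posterior from an initial distribution. Eq. (3) instead measures posterior entropy around a known sample, in the spirit of Chib (1995) and Murray & Salakhutdinov (2008).

## 3 Characterizing the Gap via Retained Information

### 3.1 A Square-Root Law

We define the *memory* at level $t$ as the information that $u$ carries about the hidden coordinates,

$$\mu_t:=I(u;v_{S^c}\mid c,S,v_S)\ \le\ I(u;z\mid c,S,v_S),\tag{4}$$

where $S$ is uniform of size $t$ and the inequality is data processing. Perfect transitions have zero memory. We write

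$$\bar\mu=\frac1n\sum_{t=0}^{n-1}\mu_t,\qquad \mu^*=\max_t\mu_t,\qquad V=\sum_{i=1}^nI(z;v_i|c)\le n\log A .$$

**Theorem 3.1 (Gap in Terms of Memory).** *In the setting of Sec. 2.1, let $I=I(z;v|c)$. For any invariant kernels,*

$$I-L_K\ \le\ \min\Big\{\sqrt{2V\bar\mu},\ \ 2\sqrt{I\mu^*(1+\log n)}+\mu^*\Big\}+\frac{n(A-1)}{K}.\tag{5}$$

See App. B.1 for the proof. Eq. (5) bounds the gap of $I_{\rm MASK}$. After adding the slack in $\bar H$, it also bounds the gap of $I_{\rm PIN}$.

The loss at level $t$ is the information that $u$ carries about one hidden coordinate. Bounding this loss by $\mu_t$ would give a total of $n\bar\mu$, which can be vacuous even with two modes. Our proof instead considers the next $m$ coordinates. If $u$ is informative about one of them, then either it carries about $m$ times that information about the group, or the information per coordinate falls across the window. The memory limits the first possibility. The second cannot occur often, because the information per coordinate never increases.

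Similar uses of this monotonicity appear in the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012) and in area arguments for codes (Méasson et al., 2008).

**Corollary 3.2 (Complexity in the Number of Modes).** *Suppose each $\mathcal T_S$ consists of $r$ steps of a reversible kernel whose spectrum outside $[-1+\gamma,1-\gamma]$ consists of at most $M$ eigenvalues, counted with multiplicity. If $r\ge n\log A/(2\gamma)$, then $\mu^*\le\log(M+1)$. In particular, for $K\ge nA$,*

$$I-L_K\le2\sqrt{I\log(M+1)(1+\log n)}+\log(M+1)+1 .$$

See App. B.2 for the proof. The hypothesis holds for lazy Glauber and Metropolis kernels when the target is a mixture of $M$ components, each with spectral gap at least $\gamma$. Neither $r$ nor $K$ depends on $M$ or on the mixture weights. The mixtures for different $S$ need not be related.

### 3.2 Optimality of the Square-Root Law

One might expect a better estimator to lose only $O(\mu^*)$ nats. We now show that this is impossible for black-box methods. A *black-box algorithm with budget $Q$* makes at most $Q$ calls, chosen adaptively, to the joint sampler, decoder, likelihood and kernels. Its other computation is unrestricted.

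**Theorem 3.3 (Black-Box Limitation).** *Let $q\ge n$ be prime, and let $B,\ell\ge1$ be integers with $B\ell<n$. There is a family of models and Gibbs kernels, with a common uniform prior and $A\le q^B$, in which every member satisfies*

$$V=nB\log q,\qquad \mu^*\le\ell\log q,\qquad \sqrt{2V\bar\mu}\le B\ell\log q$$

*for the masked bound. Let $\Gamma=B\big(\ell\log q-\log(10BQ^2)\big)$, and suppose $\Gamma>0$. The following statements hold for black-box algorithms with budget $Q$.*

*(a) If an estimate is at most $I(x;z)$ with probability at least $0.9$ on every member, then it is at most $I(x;z)-\Gamma$ with probability at least $0.8$ on some member.*

*(b) Every estimate has error at least $\Gamma/2$ with probability at least $0.45$ on some member.*

*(c) For every algorithm that is given $x\sim p(x)$, there is a member with an injective decoder on which it finds a point of positive posterior probability with probability at most $(Q+1)q^{-\ell}$.*

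See App. C for the proof. When $\log(10BQ^2)=o(\ell\log q)$, we have $\Gamma\ge(1-o(1))\sqrt{2V\bar\mu}$. The constant in the first bound of Eq. (5) is thus optimal for lower bounds on MI. If in addition $B\ell$ is proportional to $n$, then $\Gamma=\Omega(\sqrt{I\mu^*})$, so the second bound is optimal up to a factor of order $\sqrt{\log n}$.

The same family separates our bounds from posterior inference. Take $B=1$, $\ell=\lceil\sqrt n\rceil$, $q\le2n$ and $K=nq$. On members with an injective decoder, $I_{\rm PIN}=I(x;z)=n\log q$, and the sandwich has relative width $O(n^{-1/2})$. Sampling the posteriors of these members requires $\Omega(q^{\sqrt n})$ calls.

### 3.3 Discussion

**Relationship with Multi-Sample AIS.** Small memory does not make AIS tight. Let $z=(b,w)$ be uniform on $\{0,1\}\times\{\pm1\}^n$. If $b=0$, let $x$ be uniform on $\{\pm1\}^n$. If $b=1$, let each $x_i$ independently equal $w_i$ with probability $3/4$ and $-w_i$ otherwise. Then $I(x;z)=\Theta(n)$. For every target, we use the Gibbs kernel that updates $b$, then all of $w$, then $b$ again, skipping pinned coordinates.

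**Proposition 3.4 (AIS with Two Components).** *For this model and kernel, $I_{\rm PIN}(n)-I_{\rm MASK}(n)=O(\sqrt n)$. However, there is $c>0$ such that the following holds for large $n$. For all $K,T\le e^{cn}$ and every $T$-step schedule on the geometric path from the prior, the Independent and Coupled Reverse Multi-Sample AIS lower bounds of Brekelmans et al. (2022) are at most $I(x;z)-cn$.*

See App. D for the proof. Tempering gives the component $b=1$ exponentially small weight, and the backward chains eventually leave it. Under masking, the planted sample is in equilibrium at every level.

**Effect of $K$ and Chain Length.** Our bounds require no serial pass through the intermediate distributions. All evaluations and all negatives can be computed in parallel, so the serial cost is two applications of a kernel. Increasing $K$ reduces the last term of Eq. (5) linearly, while longer chains reduce the memory. The memory does not need to be known, since the width of the sandwich can be measured.

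## 4 Estimation of Mutual Information without Mixing Assumptions

In this section, $z\sim\pi$ takes values in $\{\pm1\}^d$. We write $z(\tau)$ for the result of running Glauber dynamics from $z$ for time $\tau$. Each coordinate is resampled from its conditional distribution at rate one, so $\tau$ counts sweeps.

### 4.1 Ferromagnetic Models

A *ferromagnet of width $\kappa$* is a distribution

$$\pi(z)\propto\exp\Big(\sum_{i<j}J_{ij}z_iz_j+\sum_ih_iz_i\Big),\qquad J_{ij}=J_{ji}\ge0,\qquad \max_i\sum_{j\ne i}J_{ij}\le\kappa,$$

with arbitrary fields $h_i$. This class is closed under pinning and under conditioning on independent noisy observations of the spins. Its mixing time can be exponential in $d$. For general ferromagnets with fields of both signs, approximating the partition function is #BIS-hard (Goldberg & Jerrum, 2007).

**Theorem 4.1 (Memory of Ferromagnets).** *There is a constant $C_\kappa$, depending only on $\kappa$, such that every ferromagnet of width $\kappa$ satisfies*

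$$I\big(z;z(\tau)\big)\le C_\kappa\,d\,\frac{(\log\log\tau)^2}{\log\tau}\qquad\text{for all }\tau\ge16 .$$

See App. E.2 for the proof. Revealing a random fraction of the spins reduces the conditional variance of their sum to $O(d)$. In a ferromagnet, this variance measures the size of the clusters that can be exchanged between two independent samples. Most clusters are therefore small, and Glauber dynamics forgets their orientations.

The rate is sharp up to the iterated logarithms. Consider disjoint complete graphs of odd size $r$, with $J_{ij}=2/r$ and no field. By stationarity, a block changes the sign of its magnetization before time $\tau$ with probability at most $r\tau e^{-\Omega(r)}$. Taking $r$ of order $\log\tau$ gives memory $\Omega(d/\log\tau)$ when $d\ge r$. Taking $r\approx\log^2d$ gives $2^{\lfloor d/r\rfloor}$ modes that persist for any polynomial time. Guarantees that are polynomial in the number of modes thus do not cover this class.

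**Relationship with Replica Symmetry.** Krzakala et al. (2010) and Chatterjee (2015) used positive correlations to exclude a static spin-glass phase in the random field Ising model. Such results do not by themselves exclude *shattering*, in which a measure splits into exponentially many long-lived states. Theorem 4.1 excludes this on every graph, in the sense that the retained information per spin vanishes uniformly as $\tau\to\infty$.

### 4.2 Convolutional Decoders

Interactions of both signs are allowed when the model has small separators.

**Proposition 4.2 (Memory with Small Separators).** *Suppose all single-site conditional probabilities of $\pi$ lie in $[\delta,1-\delta]$. Suppose also that, given $z_R$, the remaining coordinates split into fixed independent blocks of size at most $k$. Then*

$$I\big(z;z(\tau)\big)\le|R|\log2+k\big(2+k\log\tfrac1\delta\big)(2/\delta)^k\,\frac d\tau .$$

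See App. E.3 for the proof. El Alaoui & Montanari (2021) showed that specialized local algorithms are nearly optimal on such graphs. Here the algorithm does not need to know the separator.

**Corollary 4.3 (Dimension-Free Number of Sweeps).** *In the setting of Sec. 1.1, consider either of the following classes.*

*(i) The prior is a ferromagnet of width $\kappa$, and each $x_j$ is drawn from $z_j$ through an arbitrary known channel.*

*(ii) The latents are independent uniform signs on a square grid, with a bounded number per site. Each pixel is binary, with probability in $[\delta_0,1-\delta_0]$ given by an arbitrary function of the latents in a window of bounded size. Each latent lies in a bounded number of windows.*

*For every $\varepsilon>0$, there are $\tau$, $K$ and $N$, depending only on $\varepsilon$ and the constants of the class, with the following property. With probability at least $0.99$, the estimates of $I_{\rm MASK}$ and $I_{\rm PIN}$ from $N$ joint samples and Glauber kernels of duration $\tau$ are both within $\varepsilon d$ of $I(x;z)$. The expected number of spin updates is $O(d)$.*

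See App. E.4 for the proof. The value of $\tau$ that we obtain is exponential in a power of $1/\varepsilon$.

## 5 Conclusion

We have shown that the accuracy of MCMC bounds on MI can be controlled by the information that stationary chains retain. This gives small relative error at polynomial cost even in some models whose posteriors cannot be sampled efficiently. The resulting square-root law is optimal for black-box lower bounds.

Our guarantees concern relative or per-coordinate error, and do not give a gap of $O(1)$ nats in the presence of several modes. We have not proved optimality of the upper bound, and we report no experiments. Whether trained VAEs and GANs have small memory remains open, although both bounds remain valid for them under the conditions of Sec. 2.

# Appendix

## A Validity of the Bounds

Let $\sigma$ be a uniform ordering of the coordinates, and let $Y_t=(c,\sigma,v_{\sigma(1)},\dots,v_{\sigma(t)})$. Let $u_t$ be the output of step 2 for $S=\{\sigma(1),\dots,\sigma(t)\}$. Define

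$$a_t=I(z;v_{\sigma(t+1)}\mid Y_t),\qquad b_{t,j}=I(z;v_{\sigma(t+j+1)}\mid Y_{t+j},u_t),$$

with $a_t=0$ for $t\ge n$ and $b_{t,j}=0$ for $t+j\ge n$. These quantities are at most $\log A$. We have $\sum_ta_t=I(z;v|c)$ and $a_0=V/n$.

We repeatedly use the following consequence of the chain rule. If $W$ and $W'$ are independent given $(z,Y)$, then

$$I(z;W|Y)-I(z;W|Y,W')=I(W';W|Y)\ge0 .\tag{6}$$

In particular, $b_{t,0}\le a_t$.

### A.1 Proof of Prop. 2.1

Condition on $t$, $Y_t$ and $u_t$, and set $i=\sigma(t+1)$. By the definition of the reversal, $z^{(1)},\dots,z^{(K)}$ are independent with common law $\rho=\mathcal T_S(\cdot|u_t)$. The coordinate $v_i$ is drawn from $p_i(\cdot|z^{(1)})$. Write

$$g(v_i)=\int p_i(v_i|z)\rho(dz),\qquad \hat g(v_i)=\frac1K\sum_kp_i(v_i|z^{(k)}).$$

Then $\xi/n=\log\big(p_i(v_i|z^{(1)})/g\big)-\log(\hat g/g)$. Averaged over $Y_t$ and $u_t$, the first term has mean $b_{t,0}$.

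Since $\hat g/g$ is symmetric in the samples, we may compute the mean of its logarithm by drawing $v_i$ from $\hat g$. This mean is an expected KL divergence and is nonnegative. By Jensen's inequality, it is at most

$$\log\Big(\frac{K-1}K+\frac1K\iint\frac{p_i(v_i|z)^2}{g(v_i)}\rho(dz)\,dv_i\Big)\le\log\Big(1+\frac{A-1}K\Big),$$

where we bounded one factor of $p_i$ by its supremum over $z$. Summing over $t$ gives

$$\sum_tb_{t,0}-\frac{n(A-1)}K\ \le\ L_K\ \le\ \sum_tb_{t,0}\ \le\ I(z;v|c).\tag{7}$$

For the deviation bounds, let $\omega_k=p_i(v_i|z^{(k)})/(K\hat g)$ and $X=-\log\omega_1=\log K-\xi/n\ge0$. The same symmetrization gives, for $s\ge0$,

$$\Pr(X>\log K+s)=\mathbb E\sum_k\omega_k\mathbf 1\{\omega_k<e^{-s}/K\}\le e^{-s}.$$

Hence $\mathbb EX^2\le(2+\log K)^2$, which proves the variance bound. Since $X\ge0$, we also have $\mathbb Ee^{-\lambda X}\le\exp(-\lambda\mathbb EX+\lambda^2\mathbb EX^2/2)$ for $\lambda\ge0$. Chernoff's method yields $\Pr(\bar X\le\mathbb EX-s)\le\exp(-Ns^2/(2\mathbb EX^2))$, which is the confidence bound. ∎

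### A.2 Quantized Gaussian Latents

Each of the two unbounded intervals has conditional variance at most $1$. The Gaussian density at its $p$-quantile is concave in $p$, so it is at least $\sqrt{2/\pi}\min(p,1-p)$. An interval with $k\ge1$ intervals between it and the nearer end of the line therefore has length at most $\sqrt{\pi/2}/k$, and variance at most $\pi/(8k^2)$. Thus

$$\mathbb E\operatorname{Var}(z_j|v_j)\le\frac2q\Big(1+\frac\pi8\cdot\frac{\pi^2}6\Big)\le\frac4q .$$

Using $\mathcal N(G(\mathbb E[z|v]),\sigma^2I_n)$ as a variational approximation of $p(x|v)$,

$$I(x;z|v)\le\frac{\mathbb E\|G(z)-G(\mathbb E[z|v])\|^2}{2\sigma^2}\le\frac{2\Lambda^2d}{\sigma^2q}.$$

Since $H(v)=d\log q$, the claim in Sec. 2.2 follows. ∎

## B Proof of the Square-Root Law

### B.1 Proof of Theorem 3.1

By Eq. (7), it suffices to bound $I-\sum_tb_{t,0}$.

*Monotonicity.* By Eq. (6), removing $v_{\sigma(t+1)}$ from the conditioning in $a_{t+1}$ can only increase it. Exchanging $\sigma(t+1)$ and $\sigma(t+2)$ then shows that $a_{t+1}\le a_t$. The kernel that produces $u_t$ depends on $\sigma$ only through its first $t$ entries. The same argument therefore gives $b_{t,j+1}\le b_{t,j}$.

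*Window inequality.* Fix an integer $m\ge1$, and let $W$ consist of the $\min(m,n-t)$ coordinates of $v$ that follow position $t$. The chain rule and Eq. (6) give

$$\sum_{j=0}^{m-1}(a_{t+j}-b_{t,j})=I(z;W|Y_t)-I(z;W|Y_t,u_t)=I(u_t;W|Y_t)\le\mu_t .$$

Since $b_{t,0}\ge b_{t,j}$, we obtain

$$b_{t,0}\ \ge\ \frac1m\sum_{j=0}^{m-1}a_{t+j}-\frac{\mu_t}m .\tag{8}$$

*First bound.* We have $\sum_ta_{t+j}\ge I-ja_0$. Summing Eq. (8) over $t$ gives

$$I-\sum_tb_{t,0}\le\frac{(m-1)a_0}2+\frac{n\bar\mu}m .$$

For $m=\lceil\sqrt{2n\bar\mu/a_0}\rceil$, each term is at most $\sqrt{na_0\bar\mu/2}$, so their sum is at most $\sqrt{2V\bar\mu}$. If $\bar\mu=0$, we take $m=1$. If $a_0=0$, then $I=0$.

*Second bound.* Fix $\eta>0$, and use $m=\lfloor\eta t\rfloor+1$ at level $t$. The function $a(s)=a_{\lfloor s\rfloor}$ is nonincreasing with integral $I$. The average in Eq. (8) is at least $a((1+\eta)t)$, and

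$$\sum_{t=0}^{n-1}a((1+\eta)t)\ge\int_0^na((1+\eta)s)\,ds=\frac I{1+\eta}\ge I-\eta I .$$

The memory terms sum to at most $\mu_0+\sum_{t\ge1}\mu_t/(\eta t)\le\mu^*+\mu^*(1+\log n)/\eta$. Optimizing over $\eta$ completes the proof. ∎

### B.2 Proof of Cor. 3.2

Condition on $(c,S,v_S)$. Let $\nu$ be the law of $y=v_{S^c}$, and let $E:L^2(\nu)\to L^2(\pi_S)$ be the conditional expectation operator, with kernel $p(y|z)/\nu(y)$. Its operator norm is at most $1$, and its Hilbert–Schmidt norm satisfies

$$\|E\|_{\rm HS}^2=\iint\frac{p(y|z)^2}{\nu(y)}\pi_S(dz)\,dy\le\int\sup_zp(y|z)\,dy\le A^n .$$

Let $P$ be the elementary kernel. The density of $(u,y)$ with respect to $\pi_S\otimes\nu$ is the kernel of $P^rE$. By Jensen's inequality, $I(u;y)\le\log\|P^rE\|_{\rm HS}^2$.

Let $\Pi$ project onto the eigenspaces of the exceptional eigenvalues. Then $\Pi P^rE$ is a contraction of rank at most $M$, and $\|(1-\Pi)P^r\|\le e^{-\gamma r}$. By orthogonality,

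$$\|P^rE\|_{\rm HS}^2\le M+e^{-2\gamma r}A^n\le M+1 .$$

The stated gap follows from Theorem 3.1. ∎

For the claim about mixtures, the Dirichlet form of a Glauber or Metropolis kernel for a mixture is at least the weighted sum of the forms for its components (Lee & Santana-Gijzen, 2024, Props. 7 and 8). It is therefore at least $\gamma\|f\|^2$ whenever $f$ has mean zero under every component. These functions form a subspace of codimension at most $M$. The min-max principle gives the hypothesis, since a lazy kernel has nonnegative spectrum.

## C Proof of the Black-Box Limitation (Theorem 3.3)

We combine polynomial secret sharing (Shamir, 1979) with a birthday argument of the kind used by McAllester & Stratos (2020).

*Models.* For $b=1,\dots,B$, let $t_b=n-b\ell\ge1$. A member is specified by functions $f_b:\mathbb F_q^\ell\to\mathbb F_q^\ell$. The latent consists of independent uniform vectors $\alpha_b\in\mathbb F_q^{t_b}$ and $w_b\in\mathbb F_q^\ell$. Let $F_b$ be the polynomial with coefficients $(\alpha_b,f_b(w_b))$, listed by increasing degree. The data are

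$$x_i=(F_1(i),\dots,F_B(i)),\qquad i=1,\dots,n .$$

Each $x_i$ is uniform, so $V=nB\log q$. Since $\deg F_b<t_b+\ell\le n$, the data determine the polynomials, and

$$I(x;z)=\sum_b\big(t_b\log q+H(f_b(w_b))\big).\tag{9}$$

*Kernels.* Let $|S|=t$. For each $b$ with $t\le t_b$, the kernel draws a uniform $w_b$, followed by a uniform $\alpha_b$ consistent with $x_S$. Every $w_b$ admits exactly $q^{t_b-t}$ such choices, so this is an exact Gibbs update of layer $b$. All other layers are unchanged.

*Memory.* The layers are independent, and resampled layers contribute nothing. In an unchanged layer, at most $q^{(t_b+\ell-t)_+}$ polynomials are consistent with $x_S$. Hence

$$\mu_t\le\sum_b\mathbf 1\{t>t_b\}(t_b+\ell-t)_+\log q .$$

At most one term is nonzero for each $t$. It follows that $\mu^*\le\ell\log q$ and $n\bar\mu\le\frac12B\ell(\ell-1)\log q$, which gives $\sqrt{2V\bar\mu}\le B\ell\log q$.

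*Indistinguishability.* Each allowed call can be simulated with one evaluation of every $f_b$. Let $m=10BQ^2$, so that $m<q^\ell$ because $\Gamma>0$. We consider two distributions over members, each independent across layers.

- Under $\mathcal D_1$, each $f_b$ is a uniform permutation. By Eq. (9), the MI equals $I_1=\sum_b(t_b+\ell)\log q$.
- Under $\mathcal D_0$, each $f_b$ is a uniform function into $\{1,\dots,m\}$, followed by an independent uniform function into $\mathbb F_q^\ell$. The MI is at most $I_1-\Gamma$.

Under either distribution, the answers to distinct queries can be coupled with independent uniform answers until a collision occurs. This has probability at most $BQ^2/(2m)$. The two laws of the transcript are therefore within total variation distance $0.1$.

For (a), the estimate is at most $I_1-\Gamma$ with probability at least $0.9$ under $\mathcal D_0$, and so with probability at least $0.8$ under $\mathcal D_1$. Some member attains at least this average.

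For (b), let $\mathcal E$ be the event that the estimate is at least $I_1-\Gamma/2$. The error is at least $\Gamma/2$ on $\mathcal E$ under $\mathcal D_0$, and on its complement under $\mathcal D_1$. These two probabilities sum to at least $0.9$.

For (c), under $\mathcal D_1$ the decoder is injective and $x$ is independent of the permutations. Finding the latent requires inverting $f_1$ at a point determined by $x$. With $Q$ evaluations and one final guess, this succeeds with probability at most $(Q+1)q^{-\ell}$. ∎

## D Proof of the Comparison with AIS (Prop. 3.4)

Given the conditioning, the output of the kernel depends on its input only through the value of $b$ after the first update. The memory is thus at most $\log2$ for both of our bounds. Theorem 3.1 with $A=2$ gives the first claim.

For AIS, note that $p(x)=2^{-n}$, and set $\lambda(z)=\log\big(p(x|z)/p(x)\big)$. Then $\lambda=0$ when $b=0$, and $\lambda\ge-n\log2$ everywhere. Define

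$$f(\beta)=\log\frac{(3/2)^\beta+(1/2)^\beta}2 .$$

This function is strictly convex, with $f(0)=f(1)=0$. Fix $\beta_\circ\in(0,1)$ with $f'(\beta_\circ)>0$. Then $f(\beta_\circ)<0$, and we fix

$$0<\eta<\min\{\beta_\circ,\ f'(\beta_\circ)/2,\ -f(\beta_\circ)/4\}.$$

Let $0=\beta_0\le\dots\le\beta_T=1$ be the schedule. A backward chain starts at the planted sample $\zeta_T$, and obtains $\zeta_t$ from $\zeta_{t+1}$ using the kernel at $\beta_t$. Its importance weight $W$, divided by $p(x)$, has logarithm $\sum_{t=1}^T(\beta_t-\beta_{t-1})\lambda(\zeta_t)$.

Suppose the planted sample has $b=1$. When $w$ is drawn given $b=1$ at inverse temperature $\beta$, $\lambda$ is a sum of $n$ independent bounded terms with total mean $nf'(\beta)$. By Hoeffding's inequality, $\lambda\ge n(f'(\beta)-\eta)$ except with probability $e^{-\Omega(n)}$, uniformly in $\beta$. This also applies to $\zeta_T$. We distinguish three ranges.

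1. For $\beta_t\ge\beta_\circ$, an update from a state with $\lambda\ge nf'(\beta_\circ)/2$ sets $b=0$ with probability at most $e^{-\beta_t\lambda}=e^{-\Omega(n)}$. By induction, outside these exceptional events, $b$ remains $1$ and $\lambda(\zeta_t)\ge n(f'(\beta_t)-\eta)$.
2. For $\eta\le\beta_t<\beta_\circ$, the last update of $b$ returns a state with $\lambda<-\eta n$ with probability at most $e^{-\eta^2n}$.
3. For $\beta_t<\eta$, we use $\lambda\ge-n\log2$.

Since $f'$ is positive and increasing on $[\beta_\circ,1]$, with probability at least $1-(3KT+1)e^{-\Omega(n)}$ every backward chain satisfies

$$\log\frac W{p(x)}\ge n\Big(\int_{\beta_\circ}^1f'(\beta)\,d\beta-2\eta\Big)\ge-\frac{nf(\beta_\circ)}2 .$$

Let $\hat W$ be the multi-sample weight divided by $p(x)$, so that the gap of the MI lower bound is $\mathbb E\log\hat W$. The Independent bound takes an arithmetic mean of $K$ weights, one of which comes from a backward chain. The Coupled Reverse bound takes a harmonic mean of $K$ backward weights. In both cases, the event above implies $\log\hat W\ge-nf(\beta_\circ)/2-\log K$.

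For $K,T\le e^{cn}$ with small $c$ and large $n$, this event and $b=1$ hold together with probability at least $1/4$. Finally, $\hat W$ is the density ratio of the extended target to the extended proposal. The negative part of $\log\hat W$ therefore has mean at most $\mathbb E[1/\hat W]\le1$, and the gap is $\Omega(n)$. ∎

## E Memory of Glauber Dynamics

### E.1 Preliminaries

Write $\Delta(P,P')=\sum_u(\sqrt{P(u)}-\sqrt{P'(u)})^2\le2$. This function is jointly convex, and its square root is a metric. We use the standard inequality (Birgé & Massart, 1998)

$$D_{\rm KL}[P\|P']\le(2+\log L)\,\Delta(P,P')\qquad\text{whenever }P\le LP' .\tag{10}$$

Let $P_s$ be the Glauber semigroup, and abbreviate $\Delta(P_s(z,\cdot),P_s(z',\cdot))$ as $\Delta_s(z,z')$. Let $z^C$ denote $z$ with the coordinates in $C$ flipped, and let $z^j=z^{\{j\}}$. Define

$$D_j(s)=\mathbb E_\pi\big[\pi(-z_j|z_{-j})\,\Delta_s(z,z^j)\big].$$

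The next lemma uses the entropy dissipation argument of Holley (1971) and Liu et al. (2024).

**Lemma E.1.** *If $\pi$ has full support, there is $s\in(0,\tau]$ with $\sum_jD_j(s)\le d/\tau$.*

*Proof.* Let $f_u(z)=P_s(z,u)/\pi(u)$, so that $I(z;z(s))=\sum_u\pi(u)\,\mathbb E_\pi[f_u\log f_u]$. Differentiating and using reversibility,

$$-\frac d{ds}I(z;z(s))=\frac12\sum_{u,j}\pi(u)\,\mathbb E_\pi\Big[\pi(-z_j|z_{-j})\big(f_u(z)-f_u(z^j)\big)\log\frac{f_u(z)}{f_u(z^j)}\Big].$$

Since $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, the right side is at least $2\sum_jD_j(s)$. Its integral over $(0,\tau]$ is at most $H(z)\le d\log2$. ∎

Below, we fix this $s$, set $u=z(s)$, and omit $s$ from the notation. By data processing, it suffices to bound $I(z;u)$.

### E.2 Proof of Theorem 4.1

Draw $t$ uniformly from $\{0,\dots,d-1\}$, a uniform set $S$ of size $t$, and a uniform $i\notin S$. The chain rule gives $I(z;u)=d\,\mathbb E_{S,i}[I(z_i;u|z_S)]$.

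**Step 1: Reduction to Hellinger Distance.** Fix $S$, $i$ and $z_S$. Let $p_\pm$ be the conditional probabilities of $z_i=\pm1$. Let $P_\pm$ be the corresponding laws of $u$, and let $\bar P$ be their mixture. Set $\theta_\pm=p_\pm\Delta(P_\pm,\bar P)\le2p_\pm$. By Eq. (10), the conditional information is at most

$$\sum_\pm\theta_\pm\Big(2+\log\frac1{p_\pm}\Big)\le\sum_\pm\theta_\pm\log\frac{2e^2}{\theta_\pm}\le\psi(\theta_++\theta_-),\qquad\psi(\theta):=\theta\log\frac{4e^2}\theta .$$

By convexity, $\theta_++\theta_-\le\theta:=2p_+p_-\Delta(P_+,P_-)\le1$. The function $\psi$ is concave and increasing on $[0,1]$, so

$$I(z;u)\le d\,\psi(\mathbb E\theta).\tag{11}$$

**Step 2: Cluster Coupling.** We use the two-replica representation of Chayes et al. (1998). Let $z$ and $z'$ be independent draws from $\pi(\cdot|z_S)$, and let $U=\{j:z_j\ne z_j'\}\subseteq S^c$. In the product $\pi(z)\pi(z')$, the fields on $U$ cancel, as do the couplings between $U$ and its complement. Given $U$ and the common values outside it, $z_U$ is therefore a zero-field ferromagnet with couplings $2J$.

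Join each pair $j,l\in U$ with $z_j=z_l$ independently with probability $1-e^{-4J_{jl}}$. Given the resulting edges, the connected clusters have independent uniform signs (Edwards & Sokal, 1988). Let $C_i$ be the cluster of $i$, with $C_i=\emptyset$ if $i\notin U$. We obtain

$$2\operatorname{Cov}(z_i,z_j|z_S)=\mathbb E[(z_i-z_i')(z_j-z_j')|z_S]=4\Pr(j\in C_i|z_S).\tag{12}$$

Flipping $C_i$ in both replicas preserves their joint law. Conditioned on $z_i=1$ and $z_i'=-1$, the pair $(z,z^{C_i})$ is thus a coupling of $\pi(\cdot|z_S,z_i=1)$ and $\pi(\cdot|z_S,z_i=-1)$. The same holds with the signs exchanged, and each of these two events has probability $p_+p_-$. Joint convexity of $\Delta$ gives

$$\mathbb E\theta\le\mathbb E\,\Delta(z,z^{C_i}).\tag{13}$$

**Step 3: Large Clusters Are Rare.** Suppose $t\ge1$. For fixed $z$, the sample estimate $(d/t)\sum_{j\in S}z_j$ is unbiased for $\sum_jz_j$. Its variance under sampling without replacement is at most $d^2(d-t)/(t(d-1))$. The conditional mean given $(S,z_S)$ has no larger squared error. Summing Eq. (12) therefore gives

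$$\mathbb E\big[|C_i|\,\big|\,t\big]=\frac{\mathbb E\operatorname{Var}(\sum_jz_j\,|\,z_S)}{2(d-t)}\le\frac dt .$$

Fix an integer $k\ge1$. The level $t=0$ contributes at most $\mathbf 1\{d>k\}/d\le1/k$ to $\Pr(|C_i|>k)$. By Markov's inequality,

$$\Pr(|C_i|>k)\le\frac1k+\int_0^1\min\Big\{1,\frac1{ky}\Big\}\,dy=\frac{2+\log k}k .\tag{14}$$

**Step 4: Small Clusters Are Forgotten.** Fix $S$ and a set $C\subseteq S^c$ that contains $i$ and has size at most $k$. A union bound over spanning trees gives

$$\Pr(C_i=C\,|\,z,z')\le\mathbf 1\{C\subseteq U\}\,\omega(C),\qquad\omega(C):=\sum_{\text{trees }F\text{ spanning }C}\ \prod_{\{j,l\}\in F}4J_{jl}.$$

Flip the coordinates of $C$ one at a time in a fixed order. By the triangle and Cauchy–Schwarz inequalities, $\Delta(z,z^C)$ is at most $k$ times the sum of the values of $\Delta$ across the steps.

Consider the step that flips $j$ after the set $C'$ has been flipped. On the event $C\subseteq U$, the map $(z,z')\mapsto(z^{C'},z'^{C'})$ is a bijection that preserves $U$. Since the fields cancel, it changes the probability of the pair by a factor of at most $e^{4\kappa(k-1)}$. After also averaging over $z_S$, the expected value of this step on the event $C\subseteq U$ is at most

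$$e^{4\kappa(k-1)}\,\mathbb E\big[\mathbf 1\{z_j'=-z_j\}\Delta(z,z^j)\big]\le e^{4\kappa k}D_j .$$

The last inequality uses $\pi(-z_j|z_{-j}')\le e^{4\kappa}\pi(-z_j|z_{-j})$, which holds because the two conditional log odds differ by at most $4\kappa$.

This bound does not depend on $S$, and $i$ is marginally uniform. Each $C$ contains at most $k$ choices of $i$, so

$$\mathbb E\big[\Delta(z,z^{C_i});\,|C_i|\le k\big]\le\frac{k^2e^{4\kappa k}}d\sum_jD_j\sum_{C\ni j,\ |C|\le k}\omega(C).$$

Every tree with $r$ edges that contains $j$ is a labelling of one of at most $4^r$ rooted plane trees, with the root labelled $j$. Summing over labels from the leaves inward contributes at most $4\kappa$ per edge. The inner sum is thus at most $\sum_{r<k}(16\kappa)^r\le e^{16\kappa k}$.

**Step 5: Conclusion.** Combining Step 4 with Lemma E.1 and Eqs. (13) and (14),

$$\mathbb E\theta\le\frac{2(2+\log k)}k+\frac{k^2e^{20\kappa k}}\tau .$$

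Choose $k=\lceil\log\tau/(40\kappa+2)\rceil$. Since $k^2\le e^k$, the second term is at most $e^{20\kappa+1}/\sqrt\tau$. Hence $\mathbb E\theta=O_\kappa(\log\log\tau/\log\tau)$, and Eq. (11) proves the theorem. ∎

### E.3 Proof of Prop. 4.2

The chain rule and conditional independence of the blocks give

$$I(z;u)\le|R|\log2+\sum_{\text{blocks }B}I(z_B;u|z_{B^c}).$$

Every configuration of a block has conditional probability at least $\delta^k$. By Eq. (10) and convexity,

$$I(z_B;u|z_{B^c})\le\big(2+k\log\tfrac1\delta\big)\sum_{C\subseteq B}\mathbb E\,\Delta(z,z^C).$$

A single flip changes $\pi$ by a factor of at most $1/\delta$, and $D_j\ge\delta\,\mathbb E\Delta(z,z^j)$. Flipping the coordinates of $C$ one at a time therefore gives $\mathbb E\Delta(z,z^C)\le k\delta^{-k}\sum_{j\in B}D_j$. We sum over the at most $2^k$ subsets and over the blocks, and apply Lemma E.1. ∎

### E.4 Proof of Cor. 4.3

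In both classes and for both bounds, $A\le2$, and the number of coordinates and $V$ are $O(d)$.

In class (i), each masked or pinned posterior is a ferromagnet of width $\kappa$ on the spins that are not determined by the conditioning. By Eq. (4) and Theorem 4.1, $\mu^*/d\to0$ as $\tau\to\infty$, uniformly over the class.

In class (ii), suppose that windows have side at most $a$ and that each latent lies in at most $a'$ of them. The single-site conditionals of unpinned latents are then at least $\delta_0^{a'}/2$. Let $R$ consist of horizontal and vertical strips of width $a$ and period $m$. For a suitable offset, $|R|\le2ad/m$. No window meets two of the remaining squares, so these form conditionally independent blocks of size $O(m^2)$ under every masked or pinned posterior. Taking $m$ large and then $\tau$ large in Prop. 4.2 makes $\mu^*/d$ uniformly small.

By Theorem 3.1, we can now choose $\tau$ and $K$, independently of $d$, so that both gaps are at most $\varepsilon d/2$. By Prop. 2.1, one evaluation has variance $O(d^2(2+\log K)^2)$. The estimate $-\log p(z)$ of $\bar H$ has variance $O(d^2)$, since it is nonnegative and $\Pr(-\log p(z)>d\log2+s)\le e^{-s}$. Chebyshev's inequality gives a suitable $N$ that is independent of $d$. The two bounds together use at most $2NK\tau d$ spin updates in expectation. ∎
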